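# TGV-based reconstruction under interval constraints: existence, finitely supported multipliers and the role of the interior condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimization of the total generalized variation (TGV) of arbitrary order is studied under countably many interval constraints on linear coefficients of a multichannel image. For planar domains and Riesz bases, Bredies and Holler obtained a solution and an optimality system with square-summable multipliers. They assumed an interior point condition, BV regularity of the dual basis, and a restriction on the number of half-bounded intervals. We show that the last two hypotheses can be dropped and that the multipliers have finite support. The same holds in every dimension $d\ge2$ for any sequence of nonzero functionals in $L^d$, provided that some BV function satisfies all constraints and each BV function violates only finitely many.

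Two converses are proved. For every Riesz basis on a planar domain, and under the restriction on half-bounded intervals, the interior condition is necessary for the optimality system to be solvable for all feasible $L^2$ data. For intervals centred at the data and a class of systems including those of JPEG and JPEG 2000, the finite violation condition is necessary and sufficient for solvability for all BV data. For JPEG, it says that interval width times frequency tends to infinity.

**Mathematical subject classification:** 94A08, 49K30, 49J45, 90C25

**Keywords:** Total generalized variation, interval constraints, non-coercive problems, Lagrange multipliers, JPEG decompression.

## 1 Introduction

This work examines the assumptions under which a variational model for image decompression has solutions and Lagrange multipliers. The model reads

$$\min_u\ \mathrm{TGV}_\alpha^k(u)+\mathcal I_U(u),\qquad U=\{u\mid \langle a_n,u\rangle\in J_n\text{ for all }n\}.$$

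Here $\mathrm{TGV}_\alpha^k$ is the total generalized variation of order $k$ [10], $\mathcal I_U$ is the convex indicator function of $U$, and the $J_n$ are closed intervals. In decompression, $(a_n)_n$ is a cosine or wavelet system and the intervals record the effect of quantization.

Following the total variation models [1, 8], Bredies and Holler [9] analyzed this problem for Riesz bases on planar domains. Their main result, [9, Theorem 3.3], gives a solution and characterizes all solutions by a multiplier in $\ell^2$. It requires that the dual basis lie in BV, that $U$ have an interior point once finitely many constraints are removed, and that only finitely many half-bounded constraints act on the kernel of TGV. The last hypothesis, called $(\mathrm{EX}_k)$, serves to verify a criterion of Auslender [4]. Whether that criterion holds without $(\mathrm{EX}_k)$ is left open in [9, Remark 3.3]. An alternative existence result [14] asks instead for enough bounded intervals to control the kernel. We know of no later work that relaxes the hypotheses of [9, Theorem 3.3].

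Our main result, Theorem 3.2, replaces all three hypotheses, for feasible problems, by one weaker condition: every BV function violates only finitely many constraints. The theorem holds for all $d\ge2$ and all nonzero $a_n\in L^d$, and the multipliers it yields have finite support. In the setting of [9], the interior condition alone therefore suffices. Example 3.1 answers the open question: the criterion, in the form used in [9], can fail without $(\mathrm{EX}_k)$, although solutions exist. If finite violation is required only of the half-bounded constraints, we still obtain existence and an asymptotic optimality system, with no condition on the widths of the bounded intervals.

We then show that the remaining assumption is exact when the data are allowed to vary. Take any Riesz basis on a planar domain and assume $(\mathrm{EX}_k)$. If the interior condition fails, then multipliers fail to exist for generic $L^2$ data in each sublevel set $\{v\le c\}$, $c>0$, of the optimal value $v$ (Theorem 3.3). For BV data, centred intervals and biorthogonal systems with a natural BV scaling, solvability for all data is equivalent to finite violation (Theorem 3.4). For example, block cosine coefficients with half-widths $(1+|\xi|)^{-s}$ at frequency $\xi$ admit multipliers for all BV data exactly when $s<1$. The interior condition requires $s\le0$.

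The sufficiency proofs adapt known mechanisms. The existence argument is a recession induction of Helly type, as in [5, 17]. The reduction to finitely many constraints follows the idea of locally polyhedral systems [3] and partially finite programming [6], and sequential multiplier rules appear in [20]. General infinite programs have also been treated through conditions on normal cones and on epigraphs of conjugates [12, 16]. Our converses keep the objective fixed and lead to explicit conditions on the intervals. They rest on Baire's theorem and Simons' inequality [19], used as in the theory of boundaries of convex sets [13], together with a summability property of coefficients of BV functions.

Section 2 collects the tools. Section 3 treats existence, optimality and the converses, and Section 4 evaluates the conditions for JPEG and JPEG 2000.

## 2 Functional-analytic background

Throughout, $d\ge2$, $m,k\in\mathbb N$, $\alpha\in(0,\infty)^k$, and $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. We set $p=d/(d-1)$ and write $L^q$ and $\mathrm{BV}$ for the spaces of $\mathbb R^m$-valued functions on $\Omega$, with
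$$\|u\|_{\mathrm{BV}}=\sum_{c=1}^m\big(\|u_c\|_1+|\mathrm Du_c|(\Omega)\big).$$
The embedding of BV is continuous and dense into $L^p$ and compact into $L^1$; see [2] for the basic theory. For $a\in L^d$ and $u\in L^p$ we put $\langle a,u\rangle=\int_\Omega a\cdot u$. *Smooth* means belonging to $C^\infty(\overline\Omega,\mathbb R^m)$.

### 2.1 The total generalized variation functional

For $u\in L^p$, abbreviating $\mathrm{TGV}=\mathrm{TGV}^k_\alpha$,
$$\mathrm{TGV}(u)=\sup\big\{\langle \operatorname{div}^kg,u\rangle\ \big|\ g\in C_c^k(\Omega,\mathrm{Sym}^k(\mathbb R^d)^m),\ \|\operatorname{div}^lg\|_\infty\le\alpha_l,\ 0\le l<k\big\}.$$
Let $W_0^d(\operatorname{div}^k)$ be the closure of $C_c^\infty(\Omega,\mathrm{Sym}^k(\mathbb R^d)^m)$ in the norm $\sum_{l=0}^k\|\operatorname{div}^lg\|_d$, and set
$$G=\{g\in W_0^d(\operatorname{div}^k)\mid \|\operatorname{div}^lg\|_\infty\le\alpha_l,\ 0\le l<k\}.$$
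We denote by $\mathcal P$ the $\mathbb R^m$-valued polynomials of degree less than $k$, and fix a continuous linear projection $\Pi$ of $L^p$ onto $\mathcal P$.

**Proposition 2.1** ([9, Propositions 2.7 and 2.9, Corollary 2.1, Theorem 3.1]).

1. *TGV is convex and lower semicontinuous on $L^p$. It is finite exactly on BV, where it is a seminorm with kernel $\mathcal P$.*
2. *There is $C>0$ with $C^{-1}\mathrm{TGV}(u)\le\|u-\Pi u\|_{\mathrm{BV}}\le C\,\mathrm{TGV}(u)$ for $u\in\mathrm{BV}$.*
3. *For $u\in\mathrm{BV}$,*
$$\partial\mathrm{TGV}(u)=\{\operatorname{div}^kg\mid g\in G,\ \langle\operatorname{div}^kg,u\rangle=\mathrm{TGV}(u)\}.$$

Taking $u=0$ in the last statement and using $G=-G$ gives
$$|\langle\operatorname{div}^kg,u\rangle|\le\mathrm{TGV}(u)\qquad\text{for all }g\in G,\ u\in L^p.\tag{1}$$

### 2.2 Coefficients of functions of bounded variation

The embedding $\mathrm{BV}\subset L^p$ is not compact, and the next lemma serves as a substitute. It is related to the strict singularity of the limiting Sobolev embedding [7]. The proof uses the classical truncation method of Maz'ya.

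**Lemma 2.1.** *If $a_n\rightharpoonup0$ in $L^d$, there is a subsequence such that $\sum_i|\langle a_{n_i},u\rangle|<\infty$ for every $u\in\mathrm{BV}$.*

*Proof.* Let $T_t$ truncate each component to $[-t,t]$. For $0<t_1<t_2<\dots$, the coarea formula gives
$$\|T_{t_i}u\|_{\mathrm{BV}}\le\|u\|_{\mathrm{BV}},\qquad\sum_i\|T_{t_{i+1}}u-T_{t_i}u\|_{\mathrm{BV}}\le\|u\|_{\mathrm{BV}}.\tag{2}$$
The set $B_t=\{T_tu\mid\|u\|_{\mathrm{BV}}\le1\}$ is relatively compact in $L^1$ and bounded in $L^\infty$, hence relatively compact in $L^p$. So $\langle a_n,\cdot\rangle\to0$ uniformly on $B_t$.

Put $t_1=1$ and $n_0=0$. Given $t_i$, choose $n_i>n_{i-1}$ with $|\langle a_{n_i},\cdot\rangle|\le2^{-i}$ on $B_{t_i}$. Then choose $t_{i+1}>t_i$ such that $\|a_{n_i}\chi_E\|_d\le2^{-i}$ whenever $|E|\le1/t_{i+1}$.

Let $\|u\|_{\mathrm{BV}}\le1$ and split
$$u=T_{t_i}u+(T_{t_{i+1}}u-T_{t_i}u)+(u-T_{t_{i+1}}u).$$
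The last term vanishes outside a set of measure at most $1/t_{i+1}$, and its $L^p$ norm is at most $\|u\|_p\le C$. Therefore
$$|\langle a_{n_i},u\rangle|\le2^{-i}+C\sup_n\|a_n\|_d\,\|T_{t_{i+1}}u-T_{t_i}u\|_{\mathrm{BV}}+C2^{-i},$$
which is summable by (2). ∎

### 2.3 Two tools from convex analysis

The first tool is a category argument of a familiar kind.

**Lemma 2.2.** *Let $v:L^p\to[0,\infty]$ be convex and lower semicontinuous, with $\operatorname{dom}v$ dense and different from $L^p$. For $c>\inf v$, the set of $f\in K_c=\{v\le c\}$ with $\partial v(f)\ne\emptyset$ is meagre in the complete metric space $K_c$.*

*Proof.* Let $F_j$ consist of those $f\in K_c$ at which $v$ has a subgradient of norm at most $j$. Weak compactness of balls in $L^d$ and lower semicontinuity of $v$ show that $F_j$ is closed. Also, $v$ is $j$-Lipschitz on $F_j$. It suffices to show that $F_j$ has no interior point relative to $K_c$.

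Suppose $K_c\cap B\subset F_j$ for an open ball $B$ with centre $f_0\in K_c$ and radius $\rho$. Moving $f_0$ slightly towards a point where $v<c$ and decreasing $\rho$, we may assume $v(f_0)+j\rho<c$.

If some $f\in B$ had $c<v(f)<\infty$, then $v$ would be continuous on the segment $[f_0,f]$ and take the value $c$ there. This contradicts the Lipschitz bound. Hence $B\cap\operatorname{dom}v\subset K_c$, and density and closedness give $B\subset K_c$. A dense convex set with an interior point is the whole space, so $\operatorname{dom}v=L^p$, a contradiction. ∎

**Proposition 2.2** (Simons' inequality [19]). *Let $(F_j)_j$ be a uniformly bounded sequence of real functions on a non-empty set $Y$. Suppose that $\sum_j\theta_jF_j$ attains its supremum on $Y$ whenever $\theta_j\ge0$ and $\sum_j\theta_j=1$. Then*
$$\sup_Y\limsup_jF_j\ \ge\ \inf\Big\{\sup_YF\ \Big|\ F\in\operatorname{conv}\{F_j\mid j\in\mathbb N\}\Big\}.$$

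## 3 The general reconstruction model

### 3.1 Problem statement

Our standing assumption is

> **(S)** $(a_n)_n$ is a sequence in $L^d\setminus\{0\}$ and $(J_n)_n$ is a sequence of non-empty closed intervals.

With $U=\{u\in L^p\mid\langle a_n,u\rangle\in J_n\text{ for all }n\}$, we consider
$$\min_{u\in L^p}\ \mathrm{TGV}(u)+\mathcal I_U(u).\tag{P}$$
The problem is *feasible* if $U\cap\mathrm{BV}\neq\emptyset$. Let $U_N$ be the set defined by the first $N$ constraints, and put $v_N=\inf_{U_N}\mathrm{TGV}$. A constraint is *active* at $u$ if $\langle a_n,u\rangle$ is an endpoint of $J_n$. The *violation set* of $u$ is
$$V(u)=\{n\mid\langle a_n,u\rangle\notin J_n\}.$$
An interval is *half-bounded* if it has the form $[l,\infty)$ or $(-\infty,l]$. We define
$$\mathcal P_0=\{r\in\mathcal P\mid\langle a_n,r\rangle=0\text{ whenever }J_n\text{ is bounded}\},$$
$$I=\{n\mid J_n\text{ is half-bounded and }\langle a_n,r\rangle\ne0\text{ for some }r\in\mathcal P_0\}.$$
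The following conditions will be used.

> **(FV)** $V(u)$ is finite for every $u\in\mathrm{BV}$.
>
> **(FV$_I$)** $V(u)\cap I$ is finite for every $u\in\mathrm{BV}$.
>
> **(INT)** There is $\varepsilon>0$ with $[-\varepsilon,\varepsilon]\subset J_n$ for all but finitely many $n$.
>
> **(N)** $a_n\rightharpoonup0$ in $L^d$ and $\inf_n\|a_n\|_d>0$.

For $d=2$, every Riesz basis of $L^2$ satisfies (N). Assumption $(\mathrm{EX}_k)$ of [9] says that $I$ is finite even if $\mathcal P_0$ is replaced by $\mathcal P$ in its definition. The *interior condition* of [9] says that, for some finite $W\subset\mathbb N$, the set
$$U_{\rm int}=\{u\in L^p\mid\langle a_n,u\rangle\in J_n\text{ for }n\notin W\}$$
has an interior point.

**Lemma 3.1.** *Assume (S) and (N). The interior condition is equivalent to (INT), and it implies (FV). If it holds and $U\ne\emptyset$, then (P) is feasible.*

*Proof.* Suppose $U_{\rm int}$ contains a ball with centre $w$ and radius $\rho$. For $n\notin W$, the interval $J_n$ then contains the open interval with centre $\langle a_n,w\rangle$ and radius $\rho\|a_n\|_d$, and (N) yields (INT). Conversely, $(a_n)_n$ is bounded, so (INT) makes $0$ an interior point of a suitable $U_{\rm int}$. Since $\langle a_n,u\rangle\to0$ for each $u$, (INT) implies (FV).

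Now let (INT) hold and $w\in U$. Choose $N$ such that $[-\varepsilon,\varepsilon]\subset J_n$ and $|\langle a_n,w\rangle|\le\varepsilon/2$ for $n>N$. Put $A_Nu=(\langle a_n,u\rangle)_{n\le N}$. By density, $A_N(\mathrm{BV})=A_N(L^p)$, so $A_N$ has a linear right inverse $L:A_N(L^p)\to\mathrm{BV}$. Take $w_j\in\mathrm{BV}$ with $w_j\to w$ in $L^p$. The BV functions $w_j+LA_N(w-w_j)$ have the same first $N$ coefficients as $w$ and converge to $w$. For large $j$ they lie in $U$. ∎

### 3.2 Existence of a solution

Only the polynomial part of a minimizing sequence can be unbounded. We control it by a finite-dimensional intersection lemma.

**Lemma 3.2.** *Assume (S). Let $u\in L^p$ be such that $V(u+q)\cap I$ is finite for every $q\in\mathcal P$. If $u\in U_N+\mathcal P$ for every $N$, then $u\in U+\mathcal P$.*

*Proof.* Let $\mathcal Q\subset\mathcal P$ be a subspace, and let $M\subset\mathbb N$ contain all $n$ for which $J_n$ is bounded. We prove the following by induction on $\dim\mathcal Q$: if every finite subsystem of
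$$\langle a_n,u+q\rangle\in J_n,\qquad n\in M,\tag{3}$$
has a solution $q\in\mathcal Q$, then so does (3). The lemma is the case $\mathcal Q=\mathcal P$, $M=\mathbb N$.

The case $\mathcal Q=\{0\}$ is clear. In general, let $q_N\in\mathcal Q$ satisfy the conditions in (3) with $n\le N$. If $(q_N)_N$ has a cluster point, that point solves (3).

Otherwise $\|q_N\|_p\to\infty$, and along a subsequence $q_N/\|q_N\|_p\to r\in\mathcal Q\setminus\{0\}$. For $n\in M$ it follows that $\langle a_n,r\rangle\le0$ if $J_n$ is bounded above, and $\langle a_n,r\rangle\ge0$ if $J_n$ is bounded below. In particular, $r\in\mathcal P_0$. The set
$$M'=\{n\in M\mid\langle a_n,r\rangle=0\text{ or }J_n=\mathbb R\}$$
contains all indices of bounded intervals, and $M\setminus M'\subset I$.

Write $\mathcal Q=\mathcal Q'\oplus\mathbb Rr$. Adding a multiple of $r$ does not affect the conditions indexed by $M'$, so their finite subsystems are solvable in $\mathcal Q'$. By induction, some $q'\in\mathcal Q'$ satisfies all of them.

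The function $u+q'$ violates only finitely many constraints in $M\setminus M'$. Each of these is satisfied by $u+q'+tr$ for large $t$, because $\langle a_n,r\rangle\neq0$ points in the unbounded direction of $J_n$. Constraints in $M$ that hold at $t=0$ hold for all $t\ge0$. Hence $q'+tr$ solves (3) for large $t$. ∎

The next statement allows the data to vary, which will be needed in Subsection 3.4.

**Proposition 3.1.** *Assume (S), and let $f\in L^p$ be such that $V(w-f)\cap I$ is finite for every $w\in\mathrm{BV}$. Suppose that $f_N\to f$ in $L^p$, $u_N-f_N\in U_N$, and $\limsup_N\mathrm{TGV}(u_N)\le c<\infty$. Then there is $u$ with $u-f\in U$ and $\mathrm{TGV}(u)\le c$.*

*Proof.* By Proposition 2.1, a subsequence of $w_N=u_N-\Pi u_N$ converges weakly in $L^p$ to some $w\in\mathrm{BV}$ with $\mathrm{TGV}(w)\le c$. The set
$$U_N+\mathcal P=A_N^{-1}\big(J_1\times\dots\times J_N+A_N\mathcal P\big)$$
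is weakly closed, since the sum of a polyhedron and a subspace of $\mathbb R^N$ is closed. It contains $w_j-f_j$ for all $j\ge N$, and hence contains $w-f$. Lemma 3.2 gives $q\in\mathcal P$ with $w+q-f\in U$. Take $u=w+q$. ∎

**Proposition 3.2.** *Assume (S) and (FV$_I$), and let (P) be feasible. Then (P) has a solution, and $v_N\to\min_U\mathrm{TGV}$.*

*Proof.* The $v_N$ increase to a limit $c\le\inf_U\mathrm{TGV}<\infty$. Apply Proposition 3.1 with $f_N=f=0$ and $u_N\in U_N$ such that $\mathrm{TGV}(u_N)\le v_N+1/N$. ∎

This includes the case $(\mathrm{EX}_k)$, where $I$ is finite. It also includes the case where the bounded intervals control all polynomials, since then $I=\emptyset$.

For the next two examples, let $\Omega=(0,1)^2$, $m=1$ and $k=2$. We use the orthonormal Haar basis, with signs chosen so that it contains
$$h_j=2^j\big(\chi_{(2^{-j-1},2^{-j})\times(0,2^{-j})}-\chi_{(0,2^{-j-1})\times(0,2^{-j})}\big),\qquad j\ge1.$$
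These functions are bounded in BV and satisfy $\langle h_j,1\rangle=\langle h_j,x_2\rangle=0$ and $\langle h_j,x_1\rangle=4^{-j-1}$. All other Haar coefficients are left unconstrained.

**Example 3.1** (the question of [9, Remark 3.3]). Let $F=\mathrm{TGV}+\mathcal I_U$. Property (H1) of [9] states that if $\|u_j\|_2\to\infty$, $(F(u_j))_j$ is bounded and $u_j/\|u_j\|_2\to r$, then $F(u_j-r)\le F(u_j)$ for large $j$.

Impose $\langle h_j,u\rangle\ge-1$ for all $j$. Every hypothesis of [9, Theorem 3.3] holds except $(\mathrm{EX}_2)$. Put
$$r=\sqrt3\,x_1,\qquad u_j=jr-\big(1+j\langle h_j,r\rangle\big)h_j.$$
Then $u_j\in U$, $\mathrm{TGV}(u_j)$ is bounded, $\|u_j\|_2\to\infty$ and $u_j/\|u_j\|_2\to r$. But $\langle h_j,u_j-r\rangle<-1$, so $F(u_j-r)=\infty$ for all $j$. Thus (H1) is false without $(\mathrm{EX}_k)$. Existence nevertheless holds without $(\mathrm{EX}_k)$; see Corollary 3.1.

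**Example 3.2** ((FV$_I$) cannot be omitted). Impose $\langle h_j,u\rangle\ge2^{-j}$ for all $j$. The functions $2^{N+2}x_1+\sum_{j>N}2^{-j}h_j$ lie in $U$, and their TGV tends to zero. No affine function $q$ lies in $U$, because $\langle h_j,q\rangle=O(4^{-j})$. So (P) is feasible and has no solution.

### 3.3 Optimality conditions

**Definition 3.1.** A triple $(\hat u,g,\lambda)$, with $\hat u\in U\cap\mathrm{BV}$, $g\in G$ and $\lambda$ a real sequence, satisfies the *optimality system* (OS) if

- **(a)** $\mathrm{TGV}(\hat u)=-\langle\operatorname{div}^kg,\hat u\rangle$;
- **(b)** $\operatorname{div}^kg=\sum_n\lambda_na_n$, with convergence in $L^d$;
- **(c)** $\lambda_n(t-\langle a_n,\hat u\rangle)\le0$ for all $n$ and all $t\in J_n$.

Condition (c) permits $\lambda_n>0$ only at an upper endpoint and $\lambda_n<0$ only at a lower endpoint. For a Riesz basis and $d=2$, the series in (b) converges exactly when $\lambda\in\ell^2$. In that case (OS) is the system of [9, Theorem 3.3].

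**Lemma 3.3.** *Assume (S). If $(\hat u,g,\lambda)$ satisfies (OS), then $\hat u$ solves (P), and $(u,g,\lambda)$ satisfies (OS) for every solution $u$ of (P).*

*Proof.* For $u\in U$, (1) and (OS) give
$$\mathrm{TGV}(u)\ge-\langle\operatorname{div}^kg,u\rangle=\mathrm{TGV}(\hat u)-\sum_n\lambda_n\langle a_n,u-\hat u\rangle\ge\mathrm{TGV}(\hat u).$$
If $u$ is a solution, both inequalities are equalities. The first is then (a) for $u$. The second forces every term of the sum to vanish, which gives (c) for $u$. ∎

#### 3.3.1 Finitely many constraints

**Proposition 3.3.** *Assume (S), and let $J_n=\mathbb R$ outside a finite set $M$. If $\hat u\in\mathrm{BV}$ solves (P), then (OS) holds at $\hat u$ with some $g$ and some $\lambda$ supported in $M$.*

*Proof.* Put $Au=(\langle a_n,u\rangle)_{n\in M}$ and $D=\prod_{n\in M}J_n$. By density, $Z=A(L^p)$ equals $A(\mathrm{BV})$. Hence
$$\phi(y)=\inf\{\mathrm{TGV}(u)\mid Au=y\}$$
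is finite and convex on $Z$. Extend it to $\mathbb R^M$ by composing with the orthogonal projection onto $Z$.

The point $\hat y=A\hat u$ minimizes $\phi+\mathcal I_Z+\mathcal I_D$, and $\phi(\hat y)=\mathrm{TGV}(\hat u)$. The subdifferential is additive for a finite convex function and polyhedral functions with a common point in their domains [18, Theorem 23.8]. So there are $\zeta\in\partial\phi(\hat y)$ and $\lambda\in\partial\mathcal I_D(\hat y)$ with $\zeta+\lambda\perp Z$. The inclusion for $\lambda$ is (c). For every $u\in L^p$,
$$\mathrm{TGV}(u)\ge\phi(Au)\ge\mathrm{TGV}(\hat u)+\zeta\cdot A(u-\hat u)=\mathrm{TGV}(\hat u)-\lambda\cdot A(u-\hat u).$$
Thus $-\sum_{n\in M}\lambda_na_n\in\partial\mathrm{TGV}(\hat u)$. Proposition 2.1 and $G=-G$ give (a) and (b). ∎

#### 3.3.2 Intervals of arbitrary width

Without a condition on the widths, (b) can still be kept exactly, while (a) and (c) hold in the limit.

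**Theorem 3.1.** *Assume (S) and (FV$_I$). A function $\hat u\in U\cap\mathrm{BV}$ solves (P) if and only if there are $g^N\in G$ and finitely supported sequences $\lambda^N$ with $\operatorname{div}^kg^N=\sum_n\lambda^N_na_n$ and*
$$\mathrm{TGV}(\hat u)+\langle\operatorname{div}^kg^N,\hat u\rangle\to0,\qquad\sum_n\sup_{t\in J_n}\lambda^N_n\big(t-\langle a_n,\hat u\rangle\big)\to0.$$

*Proof.* Both expressions are non-negative, and their sum is
$$\gamma_N=\mathrm{TGV}(\hat u)+\sum_n\sup_{t\in J_n}\lambda_n^Nt.$$
For $u\in U$, (1) gives $\mathrm{TGV}(u)\ge-\sum_n\lambda^N_n\langle a_n,u\rangle\ge\mathrm{TGV}(\hat u)-\gamma_N$. So $\gamma_N\to0$ implies optimality.

Conversely, let $\hat u$ be a solution. Apply Propositions 3.2 and 3.3 with $J_n$ replaced by $\mathbb R$ for $n>N$. They give a triple $(u_N,g^N,\lambda^N)$ satisfying the optimality system of that problem, so
$$v_N=-\sum_n\lambda_n^N\langle a_n,u_N\rangle=-\sum_n\sup_{t\in J_n}\lambda^N_nt.$$
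Hence $\gamma_N=\mathrm{TGV}(\hat u)-v_N$, which tends to zero by Proposition 3.2. ∎

#### 3.3.3 Optimality system

**Theorem 3.2.** *Assume (S) and (FV), and let (P) be feasible. Then:*

1. *(P) has a solution.*
2. *$\hat u$ solves (P) if and only if $(\hat u,g,\lambda)$ satisfies (OS) for some $g$ and $\lambda$.*
3. *Only finitely many constraints are active at any element of $U\cap\mathrm{BV}$. In particular, every $\lambda$ occurring in (OS) has finite support.*
4. *$v_N=\min_U\mathrm{TGV}$ for all large $N$.*

*Proof.* The first statement follows from Proposition 3.2.

For the third, each $a_n$ is a nonzero continuous functional on the Banach space BV. By Baire's theorem there is $z\in\mathrm{BV}$ with $\langle a_n,z\rangle\ne0$ for all $n$. A constraint that is active at $u\in U\cap\mathrm{BV}$ is violated by $u+z$ or by $u-z$. The active indices therefore lie in the finite set $V(u+z)\cup V(u-z)$. By (c), $\lambda$ vanishes at all other indices.

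In the second statement, sufficiency is Lemma 3.3. Let $\hat u$ be a solution and let $M$ be its finite set of active indices. Take any $u\in\mathrm{BV}$ that satisfies the constraints in $M$. For $t\in[0,1]$, the function $u_t=\hat u+t(u-\hat u)$ satisfies all constraints outside $V(u)$. The finitely many constraints in $V(u)$ are inactive at $\hat u$, so $u_t\in U$ for small $t>0$. Then
$$\mathrm{TGV}(\hat u)\le\mathrm{TGV}(u_t)\le(1-t)\mathrm{TGV}(\hat u)+t\,\mathrm{TGV}(u).$$
Thus $\hat u$ remains optimal when only the constraints in $M$ are kept. Proposition 3.3 provides $g$ and $\lambda$.

Finally, if $\lambda$ is supported in $\{1,\dots,N\}$, Lemma 3.3 shows that $\hat u$ minimizes TGV over $U_N$. This proves the fourth statement. ∎

**Corollary 3.1.** *Let $d=2$, let $(a_n)_n$ be any Riesz basis of $L^2$, and let the non-empty closed intervals $J_n$ satisfy the interior condition. Then all conclusions of Theorem 3.2 hold.*

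*Proof.* By Lemma 3.1 we can choose $t_n\in J_n$ with $t_n=0$ for large $n$. If $(\tilde a_n)_n$ is the dual basis, then $\sum_nt_n\tilde a_n\in U$. The same lemma now gives feasibility and (FV). ∎

Hence [9, Theorem 3.3] remains true without $(\mathrm{EX}_k)$ and without $\tilde a_n\in\mathrm{BV}$, and its multipliers are always finitely supported.

### 3.4 Necessity of the assumptions

For a single datum, (OS) may hold for trivial reasons, for instance because $U$ contains a polynomial. We therefore fix $(a_n)_n$ and $(J_n)_n$ and vary the datum. For $f\in L^p$, consider
$$v(f)=\inf\{\mathrm{TGV}(u)\mid u-f\in U\}.\tag{P$_f$}$$
This is (P) with the intervals $J_n+\langle a_n,f\rangle$. We denote its optimality system by (OS$_f$). For $\eta\in L^d$ put $\sigma(\eta)=\sup_{w\in U}\langle\eta,w\rangle$.

**Lemma 3.4.** *Assume (S) and $U\neq\emptyset$. For $g\in G$, $\eta=\operatorname{div}^kg$ and $f\in L^p$,*
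$$v(f)\ge-\langle\eta,f\rangle-\sigma(\eta).\tag{4}$$
*If $g$ occurs in a solution of (OS$_f$), then equality holds and $-\eta\in\partial v(f)$.*

*Proof.* If $u-f\in U$, then $\mathrm{TGV}(u)\ge-\langle\eta,u\rangle\ge-\langle\eta,f\rangle-\sigma(\eta)$. If $(\hat u,g,\lambda)$ solves (OS$_f$), then (b) and (c) give $\sigma(\eta)=\langle\eta,\hat u-f\rangle$, and (a) gives equality in (4). The right-hand side of (4) is then an affine minorant of $v$ that touches it at $f$. ∎

#### 3.4.1 Data in $L^p$

**Theorem 3.3.** *Assume (S), (N) and $U\ne\emptyset$. Suppose that $V(u)\cap I$ is finite for every $u\in L^p$, as is the case under $(\mathrm{EX}_k)$. Then (P$_f$) has a solution whenever $v(f)<\infty$, and the following are equivalent:*

1. *The interior condition holds.*
2. *(OS$_f$) is solvable for every $f\in L^p$.*
3. *(OS$_f$) is solvable for every $f\in L^p$ with $v(f)<\infty$.*

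*If the interior condition fails, then for each $c>0$ the data for which (OS$_f$) is solvable form a meagre subset of the non-empty closed set $\{v\le c\}$.*

*Proof.* By Proposition 3.1, the infimum is attained whenever it is finite, and $v$ is lower semicontinuous. The function $v$ is convex and vanishes on $-U$. Its domain $\mathrm{BV}-U$ is dense in $L^p$.

Condition (INT) is unaffected by shifting the intervals by $\langle a_n,f\rangle\to0$. Lemma 3.1 and Theorem 3.2 therefore give 1 ⇒ 2, and 2 ⇒ 3 is trivial.

Now suppose that (INT) fails. We show that $\operatorname{dom}v\ne L^p$. Lemmas 2.2 and 3.4 then give the last assertion, and Baire's theorem shows that statement 3 fails.

Fix $w\in U$. The intervals $J_n'=J_n-\langle a_n,w\rangle$ contain $0$ and do not satisfy (INT). Hence there are $n_1<n_2<\dots$ and signs $s_i\in\{-1,1\}$ with
$$s_it\le2^{-i}\qquad\text{for all }t\in J'_{n_i}.$$
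By Lemma 2.1 we may also assume that $\sum_i|\langle a_{n_i},u\rangle|<\infty$ for all $u\in\mathrm{BV}$.

Suppose $\operatorname{dom}v=L^p$, and let $z\in L^p$. Since $v(-z-w)<\infty$, there is $u\in\mathrm{BV}$ with $u+z+w\in U$. Thus
$$s_i\langle a_{n_i},z\rangle\le2^{-i}+|\langle a_{n_i},u\rangle|,$$
so the positive parts of the left-hand side are summable. Applying this also to $-z$ shows that $Tz=(\langle a_{n_i},z\rangle)_i$ lies in $\ell^1$.

By the closed graph theorem, $T:L^p\to\ell^1$ is bounded. It is compact, because $L^p$ is reflexive and weakly convergent sequences in $\ell^1$ converge in norm. Relatively compact subsets of $\ell^1$ have uniformly small tails, so
$$\|a_{n_i}\|_d=\sup_{\|z\|_p\le1}|(Tz)_i|\to0.$$
This contradicts (N). ∎

#### 3.4.2 Data of bounded variation

For BV data we consider intervals centred at the data,
$$J_n=\{t\in\mathbb R\mid|t|\le\delta_n\},\qquad\delta_n\in[0,\infty].\tag{5}$$
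Then $I=\emptyset$ and $0\in U$, so $v(f)\le\mathrm{TGV}(f)$. On the system we assume:

> **(B)** There are $\tilde a_n\in\mathrm{BV}$ with $\langle a_n,\tilde a_n\rangle=1$ and $\langle a_n,\tilde a_j\rangle=0$ for $j\ne n$. With $\tau_n=1/\|\tilde a_n\|_{\mathrm{BV}}$, one has $|\langle a_n,u\rangle|\le C\tau_n\|u\|_{\mathrm{BV}}$ for all $n$ and $u\in\mathrm{BV}$, and $\langle a_n,\varphi\rangle/\tau_n\to0$ for every smooth $\varphi$.

Section 4 verifies (B) for the JPEG and JPEG 2000 systems.

**Theorem 3.4.** *Assume (S), (5) and (B). Then (OS$_f$) is solvable for every $f\in\mathrm{BV}$ if and only if (FV) holds.*

*Proof.* For $f\in\mathrm{BV}$, problem (P$_f$) is feasible and inherits (FV). Sufficiency thus follows from Theorem 3.2. For necessity, assume that (OS$_f$) is solvable for every $f\in\mathrm{BV}$.

*Step 1: $\liminf_n\delta_n/\tau_n>0$.* Otherwise there is an infinite set $M\subset\mathbb N$, containing every $n$ with $\delta_n=0$, such that $\sum_{n\in M}\delta_n/\tau_n<\infty$. Call the problem with only the constraints in $M$ the *reduced problem*.

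From $\langle a_n,\tilde a_n\rangle=1$ we get $\tau_n\le C\|a_n\|_d$. By (B) and density of smooth functions, $a_n/\|a_n\|_d\rightharpoonup0$. The corresponding half-widths $\delta_n/\|a_n\|_d$ tend to zero along $M$. After this normalization, the reduced problem satisfies the hypotheses of Theorem 3.3 but not (INT). So there is $f\in L^p$ for which the reduced problem has a solution $\hat u\in\mathrm{BV}$ while its optimality system has none.

Since $|\langle a_n,\hat u-f\rangle|\le\delta_n$ for $n\in M$, the series
$$w=\sum_{n\in M}\langle a_n,\hat u-f\rangle\,\tilde a_n$$
converges absolutely in BV, and $w\in U$. Put $f'=\hat u-w\in\mathrm{BV}$. The coefficients of $f'$ and $f$ agree on $M$, and $\hat u-f'\in U$. Hence $\hat u$ solves the full problem (P$_{f'}$).

By assumption and Lemma 3.3, some $(\hat u,g,\lambda)$ satisfies (OS$_{f'}$). For $n\notin M$ we have $\langle a_n,w\rangle=0$ and $\delta_n>0$, so $\lambda_n=0$. The triple therefore satisfies the reduced system for $f$, a contradiction.

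*Step 2: a lower bound if (FV) fails.* With the convention $t/\infty=0$, set
$$s(u)=\limsup_n|\langle a_n,u\rangle|/\delta_n.$$
By Step 1 and (B), $s$ is a continuous seminorm on BV that vanishes on smooth functions. Hence there is $\kappa>0$ with
$$\kappa\,s(u)=\kappa\,s(u-\Pi u)\le\mathrm{TGV}(u).$$
Suppose that (FV) fails. A function violating infinitely many constraints has $s\ge1$, so there is $h\in\mathrm{BV}$ with $s(h)\ge2$. If $\varphi$ is smooth, $u\in\mathrm{BV}$ and $u-(h-\varphi)\in U$, then $2\le s(h-\varphi)\le s(u)+1$. Consequently
$$v(h-\varphi)\ge\kappa\qquad\text{for every smooth }\varphi.\tag{6}$$

*Step 3: contradiction.* By extension and mollification, choose smooth $\varphi_j$ that are bounded in BV and converge to $h$ in $L^p$. Put $f_j=h-\varphi_j$ and $L=\sup_j\mathrm{TGV}(f_j)<\infty$. Define
$$Y=\{\eta=\operatorname{div}^kg\mid g\in G,\ \sigma(\eta)\le L\},\qquad F_j(\eta)=-\langle\eta,f_j\rangle-\sigma(\eta).$$
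We have $0\in Y$ and $\sigma\ge0$, and (1) gives $|F_j|\le2L$ on $Y$.

Let $\theta_j\ge0$ with $\sum_j\theta_j=1$. Then $f=\sum_j\theta_jf_j$ lies in BV and $\mathrm{TGV}(f)\le L$. By (4), $\sum_j\theta_jF_j\le v(f)$ on $Y$. A solution of (OS$_f$) gives an $\eta$ with equality in (4). This $\eta$ belongs to $Y$, since
$$\sigma(\eta)=-\langle\eta,f\rangle-v(f)\le\mathrm{TGV}(f)\le L.$$
Thus $\sum_j\theta_jF_j$ attains its supremum on $Y$, and the supremum is $v(f)$.

For finite convex combinations, $f$ has the form $h-\varphi$ with $\varphi$ smooth. Proposition 2.2 and (6) now give $\sup_Y\limsup_jF_j\ge\kappa$. But $f_j\to0$ in $L^p$, so $F_j(\eta)\to-\sigma(\eta)\le0$ for each $\eta\in Y$. This contradiction proves (FV). ∎

## 4 Application to data reconstruction

Throughout this section the intervals are given by (5). One may think of $f$ as the standard decompression and of $2\delta_n$ as the quantization step. Since $I=\emptyset$, Proposition 3.2 and Theorem 3.1 apply to (P$_f$) whenever $v(f)<\infty$. It remains to decide when the exact system holds.

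### 4.1 Color JPEG decompression

Let $\Omega\subset\mathbb R^d$ be an open box that is divided, for each channel, into finitely many rectangular blocks. The divisions may differ between channels, which allows for chroma subsampling. On $Q=(0,\pi)^d$, define
$$c_\xi(x)=\prod_{i=1}^d\cos(\xi_ix_i),\qquad\xi\in\mathbb N_0^d.$$
A *block cosine system* is obtained by rescaling all $c_\xi$ to each block of each channel and extending by zero. Normalizing factors are allowed if they are bounded above and below by positive constants. Let $\xi_n$ denote the frequency of $a_n$. For $d=2$ this includes the model of [9, Subsection 4.2].

**Corollary 4.1.** *For a block cosine system and intervals (5), the following hold.*

1. *(OS$_f$) is solvable for all $f\in L^p$ with $v(f)<\infty$ if and only if $\liminf_n\delta_n>0$.*
2. *(OS$_f$) is solvable for all $f\in\mathrm{BV}$ if and only if $|\xi_n|\delta_n\to\infty$. The multipliers then have finite support.*
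3. *Let $|\xi_n|\delta_n\to\infty$ and $L>0$. For all large $N$ and all $f$ with $\mathrm{TGV}(f)\le L$, deleting the constraints with $n>N$ does not change the solution set of (P$_f$).*

*Proof.* The $a_n$ are orthogonal, uniformly bounded, and bounded below in $L^2$ norm. Hence (N) holds, and the first statement is Theorem 3.3.

For the second, let $\xi\neq0$ have largest entry $\xi_i$. Then $c_\xi=\partial_i\psi$ with
$$\psi=\xi_i^{-1}\sin(\xi_ix_i)\prod_{l\ne i}\cos(\xi_lx_l),$$
and $\psi$ vanishes for $x_i\in\{0,\pi\}$. Integration by parts and the Riemann–Lebesgue lemma give
$$|\langle a_n,u\rangle|\le\frac{C\|u\|_{\mathrm{BV}}}{1+|\xi_n|}\quad(u\in\mathrm{BV}),\qquad|\xi_n|\langle a_n,\varphi\rangle\to0\quad(\varphi\text{ smooth}).\tag{7}$$
The functions $\tilde a_n=a_n/\|a_n\|_2^2$ satisfy $\|\tilde a_n\|_{\mathrm{BV}}\le C(1+|\xi_n|)$, so (B) holds.

If $|\xi_n|\delta_n\to\infty$, then (7) gives (FV). Otherwise $|\xi_n|\delta_n$ is bounded along infinitely many frequencies of a single block and channel. Take the function of Proposition A.1 for these frequencies, rescale it to the block and extend it by zero. A large multiple of it violates infinitely many constraints, so (FV) fails. Theorem 3.4 now gives the equivalence, and Theorem 3.2 the finite support.

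For the third statement, write $\mathcal P=\mathcal P_0\oplus\mathcal P_1$. There is $N_0$ such that the functionals $a_n$ with $n\le N_0$ and $\delta_n<\infty$ separate the points of $\mathcal P_1$. Let $N\ge N_0$, and let $u$ solve the problem with the first $N$ constraints. Then $\mathrm{TGV}(u-f)\le2L$, so
$$u-f=w+q_0+q_1,\qquad\|w\|_{\mathrm{BV}}\le CL,\quad q_0\in\mathcal P_0,\quad q_1\in\mathcal P_1.$$
The first $N_0$ constraints give $\|q_1\|_{\mathrm{BV}}\le C(1+L)$. By (7), whenever $\delta_n<\infty$,
$$|\langle a_n,u-f\rangle|\le C(1+L)/(1+|\xi_n|),$$
with $C$ independent of $N$, $f$ and $u$. For large $N$ this is at most $\delta_n$ for all $n>N$. The truncated problem has solutions, and all of them are then feasible for (P$_f$). The two solution sets therefore coincide. ∎

### 4.2 Color JPEG 2000 decompression and wavelet inpainting

For planar wavelets, restricting the data to BV leaves no room for shrinking intervals.

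**Corollary 4.2.** *Let $d=2$, and let $(a_n)_n$ be a Riesz basis of $L^2$ whose dual basis is bounded in BV. For intervals (5), (OS$_f$) is solvable for all $f\in\mathrm{BV}$ if and only if $\liminf_n\delta_n>0$.*

*Proof.* Here $\inf_n\tau_n>0$, so (B) follows from $a_n\rightharpoonup0$ and the embedding $\mathrm{BV}\subset L^2$. If $\liminf_n\delta_n>0$, then (FV) holds. Otherwise choose $n_1<n_2<\dots$ with $\delta_{n_i}<2^{-i}$. The BV function $\sum_i2^{-i}\tilde a_{n_i}$ violates every constraint $n_i$. Apply Theorem 3.4. ∎

The corollary covers the Haar basis and the Le Gall 5/3 and CDF 9/7 bases of [9, Subsection 4.3.1]. Their dual functions arise from finitely many compactly supported BV functions by the maps $\psi\mapsto2^j\psi(2^j\cdot-l)$, with $j$ bounded below. These maps preserve total variation in the plane. The subsequent folding onto a tile and extension by zero are bounded in BV.

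In wavelet inpainting [11], each $\delta_n$ is $0$ or $\infty$. For the bases above, multipliers thus exist for every BV image exactly when only finitely many coefficients are prescribed, as in zooming. If infinitely many are prescribed, the solutions are still characterized by Theorem 3.1.

## 5 Conclusion

For feasible TGV problems with interval constraints, the finite violation condition gives existence and finitely supported multipliers in every dimension $d\geq2$. In particular, two of the three hypotheses of [9, Theorem 3.3] are superfluous. The interior condition is the exact requirement for all feasible $L^p$ data under the hypotheses of Theorem 3.3, and finite violation is the exact requirement for all BV data under those of Theorem 3.4. The latter converse has been proved only for centred intervals and systems satisfying (B).

## A Cosine coefficients along sparse sets of frequencies

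The next result shows that the first estimate in (7) cannot be improved along any infinite set of frequencies. The use of Riesz products to construct functions with bounded gradient mass follows Kazaniecki and Wojciechowski [15].

**Proposition A.1.** *For every infinite $\Xi\subset\mathbb N_0^d$ there is $h\in\mathrm{BV}(Q)$ with $\int_Qh\,c_\xi\ge\pi^d/|\xi|$ for infinitely many $\xi\in\Xi$.*

*Proof.* Take a sequence in $\Xi$ that tends to infinity and whose directions converge to a unit vector $e$. After relabelling coordinates, the first component of $e$ is positive. Set
$$\rho_0=1,\qquad\rho_j(x)=\prod_{l\le j}\big(1-\sin(\xi^l\cdot x)\big),\qquad e^j=\xi^j/|\xi^j|,$$
where the $\xi^j\in\Xi$ are chosen inductively with $\xi^1_1\ge1$ and
$$\xi_1^{j+1}\ge3\xi^j_1,\qquad|e^j-e|\le2^{-j},\qquad|\xi^j|\ge2^j\big(1+\|\nabla\rho_{j-1}\|_\infty\big).$$

Consider a sum $\sum_{l\le j}\epsilon_l\xi^l_1$ with $\epsilon_l\in\{-1,0,1\}$ and $\epsilon_j\ne0$. Its modulus lies in $(\xi_1^j/2,3\xi_1^j/2)$, and these intervals are pairwise disjoint. So the sum is nonzero, and its modulus equals some $\xi_1^i$ only if $i=j$ and $\epsilon_l=0$ for all $l<j$. In particular, on $T=(-\pi,\pi)^d$ the non-negative functions $\rho_j$ have integral $|T|$.

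The series
$$H=\sum_j|\xi^j|^{-1}\cos(\xi^j\cdot x)\,\rho_{j-1}$$
therefore converges in $L^1(T)$. The gradient of its $N$-th partial sum is
$$e(\rho_N-1)+\sum_{j\le N}(e^j-e)(\rho_j-\rho_{j-1})+\sum_{j\le N}|\xi^j|^{-1}\cos(\xi^j\cdot x)\nabla\rho_{j-1},$$
which has $L^1$ norm at most $5|T|$. Hence $H\in\mathrm{BV}(T)$.

The only frequencies of $c_{\xi^j}$ in the variable $x_1$ are $\pm\xi_1^j$. Expand the products $\rho_l$ and integrate in $x_1$ first. The observation on sums above gives
$$\int_TH\,c_{\xi^j}=|\xi^j|^{-1}\int_T\cos(\xi^j\cdot x)\,c_{\xi^j}=|\xi^j|^{-1}\int_Tc_{\xi^j}^2\ge\frac{\pi^d}{|\xi^j|}.$$
The second equality holds because $\cos(\xi\cdot x)-c_\xi$ is a sum of terms that are each odd in some variable.

Finally, put $h(x)=\sum_{s\in\{-1,1\}^d}H(s_1x_1,\dots,s_dx_d)$ on $Q$. Then $h\in\mathrm{BV}(Q)$. Since $c_\xi$ is even in each variable, $\int_Qh\,c_\xi=\int_TH\,c_\xi$. ∎
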